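# A Robot-Frame Proof of Output Invariance for 3D Invariant-EKF SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wu, Song, Huang and Dissanayake proved that the output (the estimated observations) of the right-invariant extended Kalman filter (RI-EKF) for 3D point feature SLAM is unchanged by any stochastic rigid body transformation of the initial estimate. We give a simpler proof. In the robot frame, the landmark estimates and one block column of the covariance obey a closed recursion, and the transformation does not change its initial value. The proof includes landmark initialization and computes no adjoint matrix, propagation Jacobian or unobservable subspace. The same coordinates give their covariance formulas for a stationary robot that observes only new landmarks, and for one subsequent step with isotropic observation noise and nonsingular step noise. We also settle the non-invariance claims of their theorem. The claim for $\mathbb{SO}(3)$-EKF is true, the claim for Pseudo-RI-EKF is false as stated, and one claim for $\mathbb{SE}(3)$-EKF depends on the choice of retraction.

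## I. INTRODUCTION

The extended Kalman filter (EKF) is the classical estimator for Simultaneous Localization and Mapping (SLAM), and it has long been known to become overconfident [2]. A main cause is that it acquires information about the world frame, which relative measurements cannot supply [3]. Its convergence was analyzed for linear models in [4], and for nonlinear models with Jacobians taken at the true state in [5].

Invariant filtering was applied to SLAM by Bonnabel [6], and RI-EKF SLAM is due to Barrau and Bonnabel [7]. Zhang et al. [1] analyzed the 3D filter. Their main theorem (Theorem 3 of [1]) says that its output depends neither on the choice of the world frame nor on added uncertainty about that frame.

The proofs known to us treat these two properties separately. For the first, one finds a matrix that intertwines the retraction with a rigid motion, and carries it through every Jacobian, the gain and the covariance. For the second, one computes the unobservable directions and follows them through another induction. This is the route of [1] and of its visual-inertial counterpart [8]. The preservation of the unobservable directions was later proved in a general setting [9], and was recently checked for mixed maps with feature initialization [10].

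In this paper both properties follow from one fact: *the output can be computed from quantities that the transformation does not change*. The argument proves every invariance asserted in Theorem 3 of [1]. That theorem also makes non-invariance claims whose proofs are omitted, and we prove or refute each of them. In particular, the claim that the output of Pseudo-RI-EKF depends on the world frame is false, so that part of the theorem has to be corrected.

The coordinates we use are not new. Robot-frame landmarks underlie robocentric mapping [11] and the SLAM manifold [12]. Observable and unobservable variables are separated in [13], [14] in order to design consistent filters. That a change of error coordinates appears only as a linear map after the correction is used in [15]. Our contribution is to show that the unmodified RI-EKF closes exactly on a reduced set of these variables, and to derive the theorem from this.

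Sections II and III describe the model and the filters. Section IV gives the convergence results and Section V the invariance theorem. Section VI contains two counterexamples, and Section VII concludes. The remaining proofs are in the Appendix. The main proof, Appendix D, needs only Sections II and III and the definitions in Section V.

**Notations:** $S(x)$ is the matrix of $y\mapsto x\times y$. For $x\in\mathbb R^3$, put
$$\exp(x)=\sum_{k\ge0}\frac{S(x)^k}{k!},\qquad J(x)=\sum_{k\ge0}\frac{S(x)^k}{(k+1)!}.$$
For a rotation $R$ we have $S(Rx)=RS(x)R^\intercal$, so the same rule holds for $\exp$ and $J$. Tuples of vectors are stacked as columns.

## II. PROBLEM STATEMENT

The state $X=(R,p,f^1,\dots,f^N)$ consists of the robot orientation, the robot position and the landmark positions in the world frame. In the robot frame, landmark $i$ is at
$$q^i(X)=R^\intercal(f^i-p),\tag{1}$$
and $q=(q^1,\dots,q^N)$. Given odometry $u=(w,v)$ with noise $\epsilon=(\epsilon^w,\epsilon^v)\sim\mathcal N(0,\Phi)$, the state moves to
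$$f(X,u,\epsilon)=\big(R\exp(w+\epsilon^w),\ p+R(v+\epsilon^v),\ f^1,\dots,f^N\big).\tag{2}$$
An observation has the form
$$z=Dq(X)+\xi,\qquad \xi\sim\mathcal N(0,\Psi),\tag{3}$$
where $D$ selects the observed landmarks and $\Psi$ is positive definite. The quantities $u,\Phi,z,D,\Psi$ may vary with time, and together they form the *input*.

## III. THE INVARIANT EKF SLAM ALGORITHM

### A. RI-EKF and its variants

A filter is specified by a retraction $\oplus$ with local inverse $\ominus$. It maintains a mean $\hat X$ and a possibly singular covariance $P$ for an error vector $e=(e_\theta,e_p,e^1,\dots,e^N)$. We write $\hat q=q(\hat X)$ and call $D\hat q$ the *output*. There are three operations.

1. **Propagation.** Let $[F\ \ G]$ be the Jacobian at zero of $(e,\epsilon)\mapsto f(\hat X\oplus e,u,\epsilon)\ominus f(\hat X,u,0)$. Set $\hat X\leftarrow f(\hat X,u,0)$ and $P\leftarrow FPF^\intercal+G\Phi G^\intercal$.
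2. **Update.** Let $H$ be the Jacobian at zero of $e\mapsto Dq(\hat X\oplus e)$. Put $K=PH^\intercal(HPH^\intercal+\Psi)^{-1}$ and $\hat e=K(z-D\hat q)$. Set $\hat X\leftarrow\hat X\oplus\hat e$ and $P\leftarrow(I-KH)P$.
3. **Landmark initialization.** A landmark first seen at $z$ is appended to the state as $p+R(z-\xi)$. The mean uses $\xi=0$, and $P$ is extended by linearizing in $(e,\xi)$, as in propagation.

Each retraction below sends $R$ to $ER$, where $E=\exp(e_\theta)$. They differ in the positions.

| Filter | $p$ becomes | $f^i$ becomes |
|---|---|---|
| RI-EKF | $Ep+J(e_\theta)e_p$ | $Ef^i+J(e_\theta)e^i$ |
| Pseudo-RI-EKF | $Ep+e_p$ | $Ef^i+e^i$ |
| $\mathbb{SO}(3)$-EKF | $p+e_p$ | $f^i+e^i$ |
| $\mathbb{SE}(3)$-EKF | $Ep+J(e_\theta)e_p$ | $f^i+e^i$ |
| Pseudo-$\mathbb{SE}(3)$-EKF | $Ep+e_p$ | $f^i+e^i$ |

The first three are those of [1]. For $\mathbb{SE}(3)$-EKF, [1] specifies only the state space. We therefore treat both the group exponential and the version without $J$.

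The formulas printed in [1] negate both $H$ and the innovation, which has no effect. They also use $-\epsilon^w$ for $\epsilon^w$, which amounts to another choice of $\Phi$.

### B. Errors in the robot frame

We represent $P$ by a Gaussian vector $e\sim\mathcal N(0,P)$, independent of each new noise. Propagation replaces $e$ by $Fe+G\epsilon$, and $(I-KH)P$ is the conditional covariance of $e$ given $He+\xi$. This is only a way of writing the matrix recursions. Nothing is assumed about the true estimation error.

For any of the five filters, define linear functions $a$ and $b=(b^1,\dots,b^N)$ of $e$ by
$$R(\hat X\oplus e)=\hat R\exp(a),\qquad q(\hat X\oplus e)=\hat q+b+O(|e|^2).$$
Thus $a$ and $b$ are the orientation error and the map error as seen from the robot. We have the first formula below, and we define $d^i$ by the second:
$$a=\hat R^\intercal e_\theta,\qquad d^i=\hat R^\intercal(e^i-e_p).\tag{4}$$
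Substituting the first three retractions into (1) gives, exactly,
$$q^i(\hat X\oplus e)=\begin{cases}\hat q^i+\exp(-a)J(a)\,d^i&\text{RI-EKF},\\ \hat q^i+\exp(-a)\,d^i&\text{Pseudo-RI-EKF},\\ \exp(-a)(\hat q^i+d^i)&\mathbb{SO}(3)\text{-EKF}.\end{cases}\tag{5}$$
The linear terms are
$$b^i=\begin{cases}d^i&\text{RI-EKF and Pseudo-RI-EKF},\\ d^i+\hat q^i\times a&\mathbb{SO}(3)\text{-EKF}.\end{cases}\tag{6}$$

## IV. CONVERGENCE ANALYSIS OF RI-EKF

In both scenarios RI-EKF starts at a point A with $N$ landmarks and covariance $P$. It then observes only $m\ge1$ new landmarks, with independent noises of common $3\times3$ covariance $\Psi$. *Stationary* means $u=0$ and $\Phi=0$. Define
$$Me=(e,\underbrace{e_p,\dots,e_p}_{m}),\qquad P^A_\infty=MPM^\intercal.$$

### A. Scenario A: A stationary robot

**Theorem 1** (Theorem 1 and Corollary 1 of [1]). *Suppose that the robot is stationary and observes the $m$ new landmarks $k$ times, counting their initialization. Then the mean of the pose and of the old landmarks does not change, and the covariance is*
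$$P_k=P^A_\infty+\frac1k\operatorname{diag}\big(0,\ \hat R\Psi\hat R^\intercal,\dots,\hat R\Psi\hat R^\intercal\big),\tag{7}$$
*where the zero block has the size of $P$. In particular, $P_k\to P^A_\infty$.*

*Proof:* Appendix B.

### B. Scenario B: One step after the stationary period

Now start from a mean $\hat X_A$ and the limiting covariance $P^A_\infty$. In this subsection hats refer to $\hat X_A$. For $\eta=(\beta,\gamma)\in\mathbb R^6$ put
$$\begin{aligned}\Gamma\eta&=\big(\hat R\beta,\ \hat p\times\hat R\beta+\hat R\gamma,\ \hat f^1\times\hat R\beta,\dots,\hat f^{N+m}\times\hat R\beta\big),\\ \tilde H^i\eta&=\hat R\gamma+(\hat p-\hat f^{N+i})\times\hat R\beta,\qquad i=1,\dots,m,\end{aligned}\tag{8}$$
and let $\tilde H$ stack the $\tilde H^i$. By Appendix A, a step has $F=I$ and $G=\Gamma B$, where the $6\times 6$ matrix $B$ depends only on the odometry.

**Theorem 2** (Theorem 2 of [1], with a sharp condition for the limit). *Assume that $\Psi=\phi I_3$ with $\phi>0$, and that $\tilde\Phi=B\Phi B^\intercal$ is positive definite. If the robot takes one step and then stays stationary while observing the same $m$ landmarks $l$ times, the covariance is*
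$$P^B_l=P^A_\infty+\Gamma\Big(\tilde\Phi^{-1}+\frac l\phi\tilde H^\intercal\tilde H\Big)^{-1}\Gamma^\intercal.\tag{9}$$
*Moreover, $P^B_l\to P^A_\infty$ if and only if $\hat f^{N+1},\dots,\hat f^{N+m}$ are not collinear.*

*Proof:* Appendix C.

The condition used in [1], that three of these points are not coplanar with the robot position, implies that they are not collinear.

## V. CONSISTENCY ANALYSIS

### A. Unobservability and invariance

The following two definitions are from [1].

**Definition 1.** Let $g=(\bar R,\bar T,\Theta)$, where $\bar R\in\mathbb{SO}(3)$, $\bar T\in\mathbb R^3$ and $\Theta=(\Theta_1,\Theta_2)\sim\mathcal N(0,\bar\Sigma)$. The *stochastic rigid body transformation* (SRBT) $\mathcal T_g$ acts on the orientation and on each position $x\in\{p,f^1,\dots,f^N\}$ by
$$R\mapsto\exp(\Theta_1)\bar RR,\qquad x\mapsto\exp(\Theta_1)\bar Rx+\bar T+\Theta_2.$$
It is *deterministic* (DRBT) if $\bar\Sigma=0$. It is a *stochastic identity transformation* (SIT) if $\bar R=I$ and $\bar T=0$. We write $\hat g=(\bar R,\bar T,0)$.

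**Definition 2.** The transform of an estimate $(\hat X_0,P_0)$ has mean $\hat Y_0=\mathcal T_{\hat g}(\hat X_0)$ and covariance $\bar Q_1P_0\bar Q_1^\intercal+\bar Q_2\bar\Sigma\bar Q_2^\intercal$. Here $[\bar Q_1\ \ \bar Q_2]$ is the Jacobian at zero of
$$(e,\Theta)\mapsto\mathcal T_g(\hat X_0\oplus e)\ominus\hat Y_0.$$
Let $\hat X_n$ and $\hat Y_n$ be the means obtained by running the filter from these two estimates with the same input. The output is *invariant* under a class of transformations if the two runs have equal outputs at all times, for every transformation in the class, every initial estimate and every input.

As in the proof in [1], the transformed mean is taken at $\Theta=0$.

**Theorem 3.**

*(i) The outputs of RI-EKF and Pseudo-RI-EKF are invariant under SRBTs. The output of $\mathbb{SO}(3)$-EKF is invariant under DRBTs.*

*(ii) The outputs of $\mathbb{SO}(3)$-EKF, $\mathbb{SE}(3)$-EKF and Pseudo-$\mathbb{SE}(3)$-EKF are not invariant under SITs. The output of Pseudo-$\mathbb{SE}(3)$-EKF is not invariant under DRBTs.*

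*Proof:* Appendix D for (i), and Section VI for (ii).

Following the position error as well gives a statement about the whole state. It is not needed for Theorem 3, but it completes Table I.

**Proposition 1.** *The identity $\hat Y_n=\mathcal T_{\hat g}(\hat X_n)$ holds at all times for RI-EKF under every SRBT, and for $\mathbb{SO}(3)$-EKF and $\mathbb{SE}(3)$-EKF under every DRBT. In particular, the output of $\mathbb{SE}(3)$-EKF, with the group exponential, is invariant under DRBTs.*

*Proof:* Appendix E.

**TABLE I. Invariance of the output.** A dagger marks a difference from Table I of [1].

| Filter | DRBT | SIT | SRBT |
|---|---|---|---|
| RI-EKF | Yes | Yes | Yes |
| Pseudo-RI-EKF | Yes† | Yes | Yes† |
| $\mathbb{SO}(3)$-EKF | Yes | No | No |
| $\mathbb{SE}(3)$-EKF | Yes† | No | No |
| Pseudo-$\mathbb{SE}(3)$-EKF | No | No | No |

**Remark 1.** The row of [1] for $\mathbb{SE}(3)$-EKF is correct if it refers to the retraction without $J$. Its two negative entries for Pseudo-RI-EKF are incorrect for the output. They do hold for the stronger property $\hat Y_n=\mathcal T_{\hat g}(\hat X_n)$, as Example 2 shows.

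### B. Consistency and invariance

Invariance is a structural property, and we make no claim of statistical consistency. The proof does locate the difference between the filters. Let $\hat a,\hat d^i$ be the values of (4) at the correction $\hat e$. By (4)–(6), moving the mean to $\hat X\oplus\hat e$ changes the map error as follows:
$$b^i\leftarrow\begin{cases}\exp(-\hat a)\,b^i&\text{RI-EKF},\\ \exp(-\hat a)\,(b^i+\hat d^i\times a)&\mathbb{SO}(3)\text{-EKF}.\end{cases}$$
Through the term $\hat d^i\times a$, uncertainty about the world frame enters the observed variables of $\mathbb{SO}(3)$-EKF.

## VI. COUNTEREXAMPLES

### A. Settings

Both examples have one landmark, $\Psi=I_3$ and a stationary robot, so propagation does nothing. Before the transformation, $\hat R=I$ and $\hat p=0$. Let $x,y$ be orthogonal unit vectors.

### B. Results and analysis

**Example 1 (SIT).** Take any of the last three filters. At the pose $(I,0)$, with landmark estimate $\hat f$, each has
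$$b=e^1-e_p+\hat f\times e_\theta.$$
Start from $\hat f=f_0$ and $P_0=\operatorname{diag}(0,0,I_3)$. Apply the SIT with $\bar\Sigma=\operatorname{diag}(sI_3,0)$, so that $s=0$ is the untransformed run. The error becomes
$$e=(\Theta_1,\ 0,\ \zeta+\Theta_1\times f_0),$$
where $\zeta\sim\mathcal N(0,I_3)$ is independent of $\Theta_1$. Hence $b=\zeta$.

The observation $z_1=f_0+2x$ gives $\hat e=(0,0,x)$ and halves the covariance of $\zeta$. At the new mean, $b=\zeta+x\times\Theta_1$, with covariance $\frac12I+s(I-xx^\intercal)$. For the next observation $z_2=f_0+x+ty$, the correction is linear in $t$, and the output is
$$f_0+x+\frac{1+2s}{3+2s}\,ty+O(t^2).$$
The fraction equals $1/3$ for $s=0$ and $3/5$ for $s=1$. So the outputs differ for all small $t\ne0$.

**Example 2 (DRBT).** Take Pseudo-$\mathbb{SE}(3)$-EKF with $\hat f=x$ and $P_0=\operatorname{diag}(I_3,0,0)$, and translate by $\tau$. The error becomes $(e_\theta,\tau\times e_\theta,0)$, and $b=x\times e_\theta$ for every $\tau$.

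The observation $z=x+2y$ gives $\hat e=(\omega,\tau\times\omega,0)$, where
$$\omega=S(x)^\intercal(2I-xx^\intercal)^{-1}\,2y=y\times x.$$
The corrected robot position is $\tau+\delta$ and the output is $\exp(-\omega)(x-\delta)$, where
$$\delta=\big(\exp(\omega)-I-S(\omega)\big)\tau.$$
For $\tau=0$ we have $\delta=0$. For $\tau=x$ we have $x^\intercal\delta=\cos1-1\ne0$. The outputs differ, which completes the proof of Theorem 3(ii). ∎

For Pseudo-RI-EKF, start instead from the error $(e_\theta,0,x\times e_\theta)$ with $e_\theta\sim\mathcal N(0,I_3)$. Translation turns it into $(e_\theta,\tau\times e_\theta,(x+\tau)\times e_\theta)$. The same observation gives the same $\omega$. The corrected robot and landmark are now *both* displaced by $\tau+\delta$ from the untranslated run. Thus $\hat Y_1\ne\mathcal T_{\hat g}(\hat X_1)$ for $\tau=x$, although the outputs agree.

## VII. CONCLUSION

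The output of RI-EKF is determined by the input, the landmark estimates in the robot frame, the covariance of their errors, and the cross-covariance of those errors with the orientation error. A stochastic rigid body transformation changes none of these, which proves the invariance theorem. The same holds for Pseudo-RI-EKF, so output invariance cannot account for the gap between these two filters in the simulations of [1].

## APPENDIX

### A. The Lie group and the propagation Jacobians

This subsection is used only for Theorem 2. States form a group under the product
$$(R,p,f^i)(R',p',f'^i)=(RR',\ Rp'+p,\ Rf'^i+f^i).$$
The retraction of RI-EKF is left multiplication by $\operatorname{Exp}(e)=(\exp(e_\theta),J(e_\theta)e_p,J(e_\theta)e^i)$. The motion (2) is right multiplication by $W_\epsilon=(\exp(w+\epsilon^w),v+\epsilon^v,0,\dots,0)$. The propagated error $e'$ therefore satisfies
$$\operatorname{Exp}(e')=\operatorname{Exp}(e)\,\hat X\,(W_\epsilon W_0^{-1})\,\hat X^{-1}.$$
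To first order, $\exp(w+\epsilon^w)=\exp(J(w)\epsilon^w)\exp(w)$, and hence $W_\epsilon W_0^{-1}=\operatorname{Exp}(B\epsilon,0,\dots,0)$ with
$$B=\begin{bmatrix}J(w)&0\\S(v)J(w)&I\end{bmatrix}.$$
Also to first order, conjugation by $\hat X$ sends $\operatorname{Exp}(\eta,0,\dots,0)$ to $\operatorname{Exp}(\Gamma\eta)$. Thus $F=I$ and $G=\Gamma B$.

### B. Proof of Theorem 1

Propagation does nothing. By (4) and (6), the full error is
$$(e,\ e_p+\hat Rb^{N+1},\dots,e_p+\hat Rb^{N+m}),$$
where $e$ is the error of the old state. We claim that after $k$ observations $e,b^{N+1},\dots,b^{N+m}$ are independent, with covariances $P,\Psi/k,\dots,\Psi/k$. This gives (7).

For $k=1$ the claim holds because a new landmark has $q^{N+i}=z^i-\xi^i$, so that $b^{N+i}=-\xi^i$. A further observation measures each $b^{N+i}$ with independent noise, and is therefore independent of $e$. Hence the correction of the old state is zero, so its mean, including $\hat R$, stays fixed. The covariance of $e$ and the independence are preserved. The covariance of $b^{N+i}$ becomes $(k\Psi^{-1}+\Psi^{-1})^{-1}=\Psi/(k+1)$. ∎

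### C. Proof of Theorem 2

After the step the error is $Me+\Gamma\eta$, where $e\sim\mathcal N(0,P)$ and $\eta\sim\mathcal N(0,\tilde\Phi)$ are independent. In $Me$, each new landmark block equals the robot position block. So, by (4), (6) and (8),
$$b^{N+i}=-\hat R_j^\intercal\tilde H^i\eta,$$
where $\hat R_j$ is the orientation estimate used in the $j$th update. Every update thus measures $\eta$ alone, leaving $e$ unchanged and independent of $\eta$. Since the noise is isotropic, $\hat R_j$ cancels, and the update adds $\phi^{-1}\tilde H^\intercal\tilde H$ to the inverse covariance of $\eta$. This proves (9).

If $\tilde H$ is injective, the inverse in (9) tends to zero. If $\tilde H\eta_0=0$ with $\eta_0\ne0$, that inverse sends $\tilde\Phi^{-1}\eta_0$ to $\eta_0$ for every $l$, so it does not tend to zero. As $\Gamma$ is injective, $P^B_l\to P^A_\infty$ exactly when $\tilde H$ is injective.

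Finally, $\tilde H(\beta,\gamma)=0$ says that $(\hat f^{N+i}-\hat p)\times\hat R\beta=\hat R\gamma$ for all $i$. A nonzero solution must have $\beta\ne0$. One exists exactly when all differences $\hat f^{N+i}-\hat f^{N+j}$ are multiples of a single nonzero vector, that is, when the points are collinear. ∎

### D. Proof of Theorem 3(i)

Let $\Sigma$ be the covariance of $(a,b)$, and let $Z$ be its second block column:
$$\Sigma=\begin{bmatrix}\Sigma_{aa}&\Sigma_{ab}\\ \Sigma_{ab}^\intercal&\Sigma_{bb}\end{bmatrix},\qquad Z=\begin{bmatrix}\Sigma_{ab}\\ \Sigma_{bb}\end{bmatrix}.$$
We follow $\hat q$ and $\Sigma$ through each operation. The first three apply a smooth map to the state and linearize it. By the chain rule, the new $(a,b)$ is found by linearizing the effect of that map on $(R,q)$, whatever the retraction.

*1) Transformation.* $\mathcal T_g$ fixes $q$ and sends $R$ to $\exp(\Theta_1)\bar RR$. So $\hat q$ and $b$ are unchanged, and $a$ gains the independent term $(\bar R\hat R)^\intercal\Theta_1$. The two runs therefore start with the same $(\hat q,Z)$, and also with the same $\Sigma$ if $\bar\Sigma=0$.

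*2) Initialization.* The new landmark has $q^{N+1}=z-\xi$. So $z$ is appended to $\hat q$, and the independent vector $-\xi$ is appended to $b$.

*3) Propagation.* With $U=\exp(w+\epsilon^w)$, the motion sends $R$ to $RU$ and $q^i$ to $U^\intercal(q^i-v-\epsilon^v)$. So $\hat q^i$ becomes $\exp(-w)(\hat q^i-v)$. Each of $a,b^1,\dots,b^N$ is multiplied by $\exp(-w)$ and gains a linear function of $\epsilon$ whose coefficients depend only on $\hat q$ and $u$.

*4) Update.* We have $He=Db$. Put $V=D\Sigma_{bb}D^\intercal+\Psi$. Applying the linear map $e\mapsto(a,b)$ at the old mean to the Kalman formulas gives
$$(\hat a,\hat b)=ZD^\intercal V^{-1}(z-D\hat q),\qquad \Sigma\leftarrow\Sigma-ZD^\intercal V^{-1}DZ^\intercal.$$
Then the mean moves. Equation (6) gives $\hat d$, and (5) gives the new $\hat q$. Since $\hat R$ becomes $\hat R\exp(\hat a)$, (4) shows that each of $a,d^1,\dots,d^N$ is multiplied by $\exp(-\hat a)$. Equation (6) then gives the new $b$.

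For all three filters, steps 2–4 compute the new $(\hat q,\Sigma)$ from the old one and the input. By step 1, the two runs have the same $\hat q$ at all times under a DRBT.

For RI-EKF and Pseudo-RI-EKF we have $b=d$, so moving the mean only rotates $a$ and each $b^i$ separately. Then $\Sigma_{aa}$ is used in steps 2–4 only to compute its own next value. The new $(\hat q,Z)$ is thus a function of the old $(\hat q,Z)$ and the input. By step 1, the two runs have the same $\hat q$ at all times under any SRBT. ∎

### E. Proof of Proposition 1

Add to $(a,b)$ the position error $c$, defined by $p(\hat X\oplus e)=\hat p+\hat Rc+O(|e|^2)$. The transformation adds a linear function of $\Theta$ to $c$, and initialization leaves $c$ unchanged. Propagation replaces it by $\exp(-w)(c+a\times v+\epsilon^v)$. The Kalman formulas of step 4 hold with $(a,c)$ in place of $a$. It remains to follow the move of the mean.

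For $\mathbb{SO}(3)$-EKF, $c=\hat R^\intercal e_p$, so
$$\hat p\leftarrow\hat p+\hat R\hat c,\qquad c\leftarrow\exp(-\hat a)c.$$
For RI-EKF and $\mathbb{SE}(3)$-EKF, $c=\hat R^\intercal(e_p+e_\theta\times\hat p)$. The identity $\exp(x)-I=J(x)S(x)$ gives $p(\hat X\oplus e)=\hat p+\hat RJ(a)c$, so
$$\hat p\leftarrow\hat p+\hat RJ(\hat a)\hat c,\qquad c\leftarrow\exp(-\hat a)\big(c+a\times J(\hat a)\hat c\big).$$
For $\mathbb{SE}(3)$-EKF, put $r^i=\hat R^\intercal e^i$. Equations (5) and (6) are replaced by
$$q^i(\hat X\oplus e)=\exp(-a)\big(\hat q^i+r^i-J(a)c\big),\qquad b^i=r^i-c+\hat q^i\times a,$$
and moving the mean multiplies $r^i$ by $\exp(-\hat a)$.

For all three filters, $\hat q$ and the covariance of $(a,c,b)$ thus obey a closed recursion, whose initial value a DRBT preserves. For RI-EKF, neither $a$ nor $c$ enters the new $b$. So $\hat q$ and $\operatorname{Cov}((a,c,b),b)$ already obey a closed recursion, whose initial value every SRBT preserves.

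In each case the two runs have the same $\hat q,\hat a,\hat c$ at all times. They therefore multiply their poses on the right by the same elements of $\mathbb{SE}(3)$, and the poses remain related by $\mathcal T_{\hat g}$. So do the landmarks, because $\hat f^i=\hat p+\hat R\hat q^i$. ∎
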